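\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cF{\mathcal F}
\def\cH{\mathcal H}\def\cL{\mathcal L}\def\cN{\mathcal N}\def\cP{\mathcal P}\def\cQ{\mathcal Q}
\def\R{\mathbb R}\def\T{\mathbb T}\def\U{\mathbb U}\def\Z{\mathbb Z}\def\E{\mathbb E}
\def\sH{\mathsf H}\def\sC{\mathsf C}\def\sT{\mathsf T}
\newcommand{\dd}{\mathrm d}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\eps}{\epsilon}
\newcommand{\Ps}{\cP^\infty_+}
\newcommand{\hV}{\widehat V}
\newcommand{\Cov}{\mathrm{Cov}}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
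\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Asm}[Def]{Assumption}

\title{Continuity Selects the Planner's Optimum in Discounted\\ Mean-Field Games with Analytic or Generic Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a potential mean-field game (MFG), the minimizers of a central planner's problem are equilibria, but there may be many others. We prove a converse for discounted infinite-horizon games on the torus with quadratic control cost, non-degenerate noise, and a smooth non-local potential. We assume that the potential is analytic, which covers every smooth pair or many-body interaction, or that its stationary equilibria form a totally disconnected set, which holds generically. No monotonicity or smallness is required. Suppose that one equilibrium is chosen for each initial distribution, and that its cost to the planner is continuous in that distribution. Then every chosen equilibrium is a global minimizer. It follows that the stationary master equation has at most one continuous solution, and that it has one exactly when the planner's minimizer is always unique. We also show that a generic smooth positive initial density gives rise to at most countably many equilibria, each converging to a stationary equilibrium at which the free energy has non-negative Hessian. In the supercritical Kuramoto MFG, every equilibrium starting from such a density synchronizes.
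\end{abstract}

\section{Introduction}

Mean-field games (MFGs) go back to Lasry and Lions \cite{LL} and Huang, Malham\'e, and Caines \cite{HMC}, and describe Nash equilibria of large symmetric populations; see \cite{CD} for an account of the theory. A non-monotone MFG can have many equilibria with the same initial distribution. In the \emph{potential case} there is a distinguished choice among them, since the minimizers of a central planner's problem are equilibria \cite{LL,BC,HS}. The players, however, have no stake in the planner's objective. In this work we show that, for discounted infinite-horizon games with an analytic or generic potential, continuity in the initial distribution already forces the planner's choice.

We work in the setting of H\"ofer \cite{H}. Fix $\rho,\nu>0$, and let $\cP$ be the set of probability measures on $\T^d=(\R/2\pi\Z)^d$ with the weak topology. A player who faces the flow $\bmu=(\mu_t)_{t\ge0}$ minimizes
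$$
\E\int_0^\infty e^{-\rho t}\Big(\frac12|\alpha_t|^2+f(X_t,\mu_t)\Big)\dt,\qquad \dd X_t=\alpha_t\dt+\sqrt{2\nu}\,\dd W_t .
$$
An \emph{equilibrium} is a solution $e=(u,\bmu)$, with $u$ bounded, of
\begin{equation}\label{eq:MFG}\tag{MFG$_\rho$}
\left\{
\begin{aligned}
&-\partial_tu+\rho u-\nu\Delta u+\tfrac12|\nabla u|^2=f(x,\mu_t),\\
&\partial_t\mu-\nu\Delta\mu-\nabla\cdot(\mu\nabla u)=0
\end{aligned}
\right.
\qquad\text{on }(0,\infty)\times\T^d .
\end{equation}
We write $\cE(\mu)$ for the set of equilibria with $\mu_0=\mu$. The cost $f=\delta_\mu\cF$ derives from a smooth potential $\cF$, see Assumption \ref{asm} below. The planner's cost and value are
$$
J(\bmu,\alpha):=\int_0^\infty e^{-\rho t}\Big(\frac12\mu_t(|\alpha_t|^2)+\cF(\mu_t)\Big)\dt,\qquad V(\mu):=\inf J(\bmu,\alpha).
$$
The infimum runs over the \emph{admissible pairs} with $\mu_0=\mu$, that is, the weak solutions of $\partial_t\mu=\nu\Delta\mu-\nabla\cdot(\alpha\mu)$ with finite cost. For an equilibrium we set $J(e):=J(\bmu,-\nabla u)$, and we call $e$ \emph{optimal} if $J(e)=V(\mu_0)$. We are interested in two questions:
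\begin{equation}\label{q1}
\text{Which choices of equilibria depend continuously on the initial distribution?}
\end{equation}
and
\begin{equation}\label{q2}
\text{Which stationary equilibria are reached from a typical initial distribution?}
\end{equation}

Question \eqref{q1} contains the uniqueness problem for the \emph{stationary master equation}
\begin{equation}\label{eq:master}\tag{ME$_\rho$}
\rho U-\nu\Delta U+\frac12|\nabla U|^2-\int_{\T^d}\big(\nu\Delta_y-\nabla U(y,\mu)\cdot\nabla_y\big)\delta_\mu U(x,\mu,y)\,\mu(\dd y)=f(x,\mu),
\end{equation}
which has no terminal condition from which uniqueness could propagate. We call a continuous function $U:\T^d\times\cP\to\R$ a \emph{continuous selection} if, for every $\mu$, some $(u,\bmu)\in\cE(\mu)$ satisfies $u_0=U(\cdot,\mu)$. We call $U$ a \emph{continuous solution} of \eqref{eq:master} if these equilibria can be chosen with $u_t=U(\cdot,\mu_t)$ for all $t\ge0$. A classical solution is a continuous solution: solve the Fokker-Planck equation with drift $-\nabla U(\cdot,\mu_t)$ and apply the chain rule.

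Our starting point is the Lyapunov structure discovered in \cite{H}. For a measure with smooth positive density $m$, define the \emph{free energy}
$$
\Phi(m):=\rho\nu\int_{\T^d}m\log m\dx+\frac{\nu^2}{2}\int_{\T^d}\frac{|\nabla m|^2}{m}\dx+\cF(m).
$$
Its critical points are the stationary equilibria \cite[Lemma 2.1]{H}. Along an equilibrium with densities $m_t$, put $w:=-\nu\log m$ and $q:=u-w$. Then \cite[Proposition 2.3]{H} states that
\begin{equation}\label{eq:Lyap}
\dot\cL=-\rho\cQ,\qquad\text{where}\quad \cQ(t):=\mu_t(|\nabla q_t|^2),\quad \cL(t):=\Phi(m_t)-\tfrac12\cQ(t),
\end{equation}
and \cite[Theorem 1.1]{H} states that all limit points of $\mu_t$ as $t\uparrow\infty$ are stationary equilibria. We call an equilibrium \emph{convergent} if there is only one limit point. The \emph{index} of a stationary equilibrium is its Morse index as a critical point of $\Phi$.

\begin{Def}
{\rm The potential $\cF$ is \emph{tame} if it is analytic, or if its stationary equilibria form a totally disconnected subset of $\cP$.}
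\end{Def}

Analyticity refers to the dependence on $\mu$ only. Every potential $\sum_{j\le n}\int\psi_j\,\dd\mu^{\otimes j}$ with smooth kernels $\psi_j$ is analytic. Moreover, for any smooth $\cF$, the potential $\cF(\mu)+\mu(g)$ is tame for all $g$ in an open dense subset of $C^\infty(\T^d)$. We use tameness only to ensure that all equilibria are convergent, see Proposition \ref{prop:tame}.

\begin{Thm}[Main result]\label{thm:main}
Suppose that Assumption \ref{asm} holds. Let $\hV:\cP\to\R$ be continuous, and suppose that for every $\mu\in\cP$ there is $e^\mu\in\cE(\mu)$ with $J(e^\mu)=\hV(\mu)$. If $\cF$ is tame or, more generally, if every $e^\mu$ is convergent, then $\hV=V$. In other words, every $e^\mu$ is optimal.
\end{Thm}

The function $V$ is itself continuous and is attained by equilibria. For tame potentials, the theorem therefore characterizes $V$, also in games where the optimal equilibrium jumps. The equilibria $e^\mu$ are not required to be continuous in $\mu$ or consistent in time. The next corollary answers \eqref{q1}.

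\begin{Cor}[Master equation]\label{cor:master}
Suppose that Assumption \ref{asm} holds and that $\cF$ is tame. The following are equivalent:
\begin{enumerate}[(i)]
\item There is a continuous selection.
\item The master equation \eqref{eq:master} has a continuous solution.
\item For every $\mu\in\cP$, exactly one element of $\cE(\mu)$ is optimal.
\end{enumerate}
In this case the continuous selection is unique, it is generated by the optimal equilibria, and it is a linear derivative of $V$. In particular, \eqref{eq:master} has at most one continuous solution.
\end{Cor}

We do not know whether tameness can be dropped. It can be replaced by continuity with respect to an external potential, see Corollary \ref{cor:robust}.

It is tempting to prove these results by differentiating $J(e^\mu)$ in $\mu$ and using that $e^\mu$ is a critical point. This would need $e^\mu$ to be differentiable in $\mu$, with a derivative that grows more slowly than $e^{\rho t}$. We assume no differentiability, and the growth condition can fail even when $V$ is a quadratic polynomial. Proposition \ref{prop:example} gives such an example. In it, (i)--(iii) hold, yet near the uniform distribution there is a second smooth family of equilibria, which is not optimal. Thus Corollary \ref{cor:master} is a global statement, and it does not come from uniqueness of equilibria.

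Our proof has three steps. First, we cover the convergent equilibria by countably many charts, in each of which they are critical points of a function of finitely many variables. Second, a variant of Sard's theorem shows that a continuous function made of such critical values obeys a mean value inequality. Third, this inequality is enough to run the verification argument of optimal control. The same charts answer \eqref{q2}. Let $\Ps$ be the set of smooth, strictly positive probability densities with the $C^\infty$ topology.

\begin{Thm}\label{thm:typical}
Suppose that Assumption \ref{asm} holds and that $\cF$ is tame. There is a meager set $\cB\subset\Ps$ such that, for every $\mu\in\Ps\setminus\cB$:
\begin{enumerate}[(i)]
\item The set $\cE(\mu)$ is at most countable.
\item Every element of $\cE(\mu)$ converges to a stationary equilibrium of index zero.
\end{enumerate}
Moreover, $\cB$ is null for every probability law on $\Ps$ under which the real Fourier coefficients of $\log m$ at non-zero frequencies are independent and have Lebesgue densities.
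\end{Thm}

The stationary equilibria may be degenerate and may form continua, as they do in the Kuramoto MFG of Carmona, Cormier, and Soner \cite{CCS}. These authors observed numerically that equilibria synchronize above the critical coupling. In Section \ref{sec:Kuramoto} we prove this for generic initial densities, complementing the subcritical result of \cite{H}.

Cardaliaguet and Porretta \cite{CP} solve the discounted master equation under Lasry-Lions monotonicity; see also Song and Yang \cite{SY}. For potential games on a finite horizon, Cecchin and Delarue \cite{CDel2} prove uniqueness among weak solutions that are gradients and satisfy a one-sided Lipschitz bound. Here the gradient structure is a conclusion. In special classes of finite-horizon games, minimizers have also been selected by vanishing common noise \cite{CDel1} and by finite-player limits \cite{CDia}; see also \cite{Sub}. Generic properties on a finite horizon are studied in \cite{BC,CS,BN}. The closest result to Theorem \ref{thm:typical} is due to Cirant and De Bernardi \cite{CDB}, who use the symmetry of the linearized system to construct convergent equilibria near a strictly stable stationary one. In economics, local determinacy is classically decided by counting stable eigenvalues \cite{KL}. Corollary \ref{cor:master} has a finite-dimensional relative in the work of Arnaud and Fejoz \cite{AF}, who show that smooth invariant submanifolds of conformally symplectic systems are isotropic when their entropy vanishes. Their method differs from ours. The use of Sard's theorem to pin down continuous choices of critical values is familiar from variational solutions of Hamilton-Jacobi equations, see for instance Roos \cite{R}.

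\vspace{1em}
The following assumption is in force in all that follows.

\begin{Asm}\label{asm}
The potential $\cF$ extends to a function on the distributions on $\T^d$ whose restriction to every Sobolev space $H^{-j}(\T^d)$ is of class $C^\infty$, and $f(x,\mu)=D\cF(\mu)[\delta_x]$.
\end{Asm}

We call $\cF$ \emph{analytic} if these restrictions are real analytic. The map $\mu\mapsto f(\cdot,\mu)$ is smooth from $H^{-j}$ to $H^j$. Since $\cP$ is compact in $H^{-j}$ for $j>d/2$, each derivative of $\cF$ is bounded on $\cP$, and the hypotheses of \cite{H} hold.

\vspace{1em}
{\bf Structure.} Section \ref{sec:local} constructs the charts. Theorem \ref{thm:main} and Corollary \ref{cor:master} are proved in Section \ref{sec:selection}, and Theorem \ref{thm:typical} in Section \ref{sec:typical}. Section \ref{sec:Kuramoto} contains the examples. Auxiliary proofs are deferred to Appendices \ref{app:basic}--\ref{app:UC}.

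\vspace{1em}
{\bf Notation.} We write $\mu(\varphi)=\int\varphi\,\dd\mu$ and $u_t=u(t,\cdot)$, and identify measures with their densities. The space $\sH^s:=H^s(\T^d)/\R$ consists of Sobolev functions modulo constants, and $Z^s:=\sH^s\times\sH^s$. Both norms are denoted by $\|\cdot\|_s$. We fix an integer $k>d/2+3$. Positive constants $c,C$ may change from line to line, and $a\simeq b$ means $ca\le b\le Ca$.

\section{Local structure of the set of equilibria}\label{sec:local}

We begin with three auxiliary results, proved in the appendices. Define
$$
\cH(\mu,v):=\cF(\mu)+\mu\big(\nu\Delta v-\tfrac12|\nabla v|^2\big),\qquad \mu\in\cP,\ v\in C^2(\T^d).
$$

\begin{Lem}\label{lem:basic}\leavevmode
\begin{enumerate}[(i)]
\item For every $j$, the functions $u_t$ and $\partial_tu_t$ are bounded in $C^j$, uniformly in $t\ge0$ and over all equilibria. Along each equilibrium, $\mu_t\in\Ps$ for $t>0$, and $w_t,\partial_tw_t$ are bounded in $C^j$ for $t\ge1$. If $\mu_0\in\Ps$, they are bounded for $t\ge0$.
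\item The set of all equilibria is compact for locally uniform convergence, and $J$ is continuous on it.
\item Every equilibrium $e=(u,\bmu)$ satisfies
\begin{equation}\label{eq:energy}
\rho J(e)=\cH(\mu_0,u_0),
\end{equation}
and, for every admissible pair $(\bmu',\alpha)$ with any initial distribution,
\begin{equation}\label{eq:verif}
\int_0^\infty e^{-\rho t}\mu'_t\big(\tfrac12|\alpha_t|^2+f(\cdot,\mu_t)\big)\dt=\mu_0'(u_0)+\frac12\int_0^\infty e^{-\rho t}\mu'_t\big(|\alpha_t+\nabla u_t|^2\big)\dt .
\end{equation}
\item Every $\cE(\mu)$ contains an optimal equilibrium, time shifts of optimal equilibria are optimal, and $V$ is continuous.
\end{enumerate}
\end{Lem}

\begin{Prop}\label{prop:tame}
If $\cF$ is tame, then every equilibrium is convergent. For arbitrary $\cF$, there is an open dense set of $g\in C^\infty(\T^d)$ for which $\cF(\mu)+\mu(g)$ has finitely many stationary equilibria.
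\end{Prop}

\begin{Lem}[Unique continuation]\label{lem:UC}
Let $\sigma_j\in\R$ and $\psi_j\in H^1_{\rm loc}([0,\infty))$ with $\psi_j(0)=0$, for $j\ge1$. Suppose that $N(t):=\sum_j(1+|\sigma_j|)\psi_j(t)^2$ is locally integrable on $[0,\infty)$, and that $\sum_j(\dot\psi_j-\sigma_j\psi_j)^2\le C_0N$ almost everywhere. Then all $\psi_j$ vanish.
\end{Lem}

\subsection{The linearized system}

For $w\in\sH^k$, set
$$
m[w]:=\frac{e^{-w/\nu}}{\int e^{-w/\nu}\dx},\qquad \Psi(w):=\Phi(m[w]),\qquad G(w):=\rho w-\nu\Delta w+\tfrac12|\nabla w|^2-f(\cdot,m[w]).
$$
We have $Dm[w]y=-\nu^{-1}(y-m[w](y))\,m[w]$. By induction, each derivative of $w\mapsto m[w]\in L^1$ is bounded on all of $\sH^k$. By \cite[Lemma 2.1]{H}, $G(w)=-\delta_\mu\Phi(m[w],\cdot)$. Hence the stationary equilibria correspond to the zeros of $G:\sH^k\to\sH^{k-2}$, and
\begin{equation}\label{eq:DPsi}
D\Psi(w)y=\nu^{-1}\Cov_{m[w]}(G(w),y).
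\end{equation}
Substituting $m=m[w]$ and $u=w+q$ in \eqref{eq:MFG} gives, modulo functions of time,
\begin{equation}\label{eq:wq}
\dot w=-\nu\Delta q+\nabla w\cdot\nabla q,\qquad \dot q=\rho q+\tfrac12|\nabla q|^2+G(w).
\end{equation}

Let $\cC$ be the set of convergent equilibria with $\mu_0\in\Ps$. Suppose that $e\in\cC$ has limit $\bar\mu=m[\bar w]$, with stationary value function $\bar u$. Then $\bar u=\bar w$ modulo constants, and
$$
\rho\|u_t-\bar u\|_\infty\le\sup_{s\ge t}\|f(\cdot,\mu_s)-f(\cdot,\bar\mu)\|_\infty\longrightarrow0 .
$$
By Lemma \ref{lem:basic}(i), $(w_t,q_t)\to(\bar w,0)$ in every $Z^s$. We identify $e$ with $(w,q)$ and regard $\cC$ as a subset of $C([0,\infty];Z^k)$ with the supremum norm. This space is separable, so
\begin{equation}\label{eq:Lindelof}
\text{every open cover of a subset of $\cC$ has a countable subcover.}
\end{equation}

Fix $e^*=(w^*,q^*)\in\cC$, with limit $\bar\mu=m[\bar w]$ of index $\iota$. In terms of $z=(y,p):=(w-w^*,q-q^*)$, the system \eqref{eq:wq} reads
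\begin{equation}\label{eq:z}
\dot z=M(t)z+R(t,z),
\end{equation}
where
$$
M(t)z:=\big(-\nu\Delta p+\nabla w^*_t\cdot\nabla p+\nabla q_t^*\cdot\nabla y,\ \ \rho p+\nabla q_t^*\cdot\nabla p+DG(w_t^*)y\big).
$$
The second-order terms of \eqref{eq:wq} are linear, and $H^{k-1}$ is an algebra. So $R(t,\cdot):Z^k\to Z^{k-1}$ is smooth, $R(t,0)=0$, $DR(t,0)=0$, and each derivative of $R(t,\cdot)$ is bounded on bounded sets, uniformly in $t$.

The limit of $M(t)$ is $M_\infty z=(Ap,\rho p+By)$, where
$$
A:=-\nu\Delta+\nabla\bar w\cdot\nabla,\qquad B:=DG(\bar w)=A+\rho+K,\qquad Ky(x):=\nu^{-1}D^2\cF(\bar\mu)\big[(y-\bar\mu(y))\bar\mu,\delta_x\big].
$$
For the inner product $\Cov_{\bar\mu}$ on $\sH^0$, the operator $A$ is self-adjoint and positive definite, and $K$ is symmetric and smoothing. By \eqref{eq:DPsi}, $\nu^{-1}B$ is the Hessian of $\Psi$ at $\bar w$. Thus $B$ has exactly $\iota$ negative eigenvalues.

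Let $L^2_\eta$ denote the functions $z$ with $e^{-\eta t}z\in L^2(0,\infty)$, and define
$$
X_\eta:=\{z\in L^2_\eta(Z^{k+1}):\dot z\in L^2_\eta(Z^{k-1})\},\qquad Y_\eta:=L^2_\eta(Z^{k-1})\times\sH^k .
$$
Elements of $X_\eta$ are continuous with values in $Z^k$, and
\begin{equation}\label{eq:trace}
\sup_{t\ge0}e^{-\eta t}\|z_t\|_k\le C\|z\|_{X_\eta}.
\end{equation}

\begin{Lem}\label{lem:Fredholm}
There is $\eta_0>0$ such that, for $0<\eta<\eta_0$, the operator
$$
L:X_\eta\to Y_\eta,\qquad Lz:=(\dot z-M(t)z,\ y(0)),
$$
is Fredholm of index $-\iota$. Its kernel and the annihilator of its range do not depend on $\eta$. If $e^*$ is stationary and $B$ is positive definite, then $L:X_0\to Y_0$ is invertible.
\end{Lem}

\begin{proof}
\emph{Step 1. Diagonalization.} Let $L_\infty$ be defined like $L$, with $M_\infty$ in place of $M(t)$. The self-adjoint operator $\sT:=A^{1/2}BA^{1/2}$ differs from $A^2+\rho A$ by a smoothing operator. It has an orthonormal eigenbasis with eigenvalues $\lambda_j\uparrow\infty$, and exactly $\iota$ of them are negative. Set $\omega_j:=(1+|\lambda_j|)^{1/2}$. By elliptic regularity and interpolation, $\|\xi\|_s^2\simeq\sum_j\omega_j^s\xi_j^2$ for $s\ge0$, where $\xi_j$ are the coordinates of $\xi$ in this basis. In the variables $\xi:=A^{-1/2}y$ and $\pi:=A^{1/2}p$, we obtain
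\begin{equation}\label{eq:norms}
\|z\|_s^2\simeq\sum_j\omega_j^{s-1}(\omega_j^2\xi_j^2+\pi_j^2),\qquad s\ge1 .
\end{equation}
The equation $\dot z=M_\infty z$ splits into the blocks $\dot\xi_j=\pi_j$, $\dot\pi_j=\rho\pi_j+\lambda_j\xi_j$. Their exponents are
$$
s_j^\pm=\frac\rho2\pm\sqrt{\frac{\rho^2}4+\lambda_j}.
$$
If $\lambda_j\ge0$, then $s_j^-\le0$ and $s_j^+\ge\rho$. If $\lambda_j<0$, both exponents have positive real part. Let $\eta_0$ be the minimum of $\rho$ and these finitely many real parts.

\vspace{0.5em}
\emph{Step 2. The index of $L_\infty$.} Let $0<\eta<\eta_0$. In a block with $\lambda_j<0$, each forcing term in $L^2_\eta$ has exactly one solution in $L^2_\eta$. Prescribing $\xi_j(0)$ is one further condition, so the block has index $-1$.

In a block with $\lambda_j\ge0$, use the coordinates $\zeta^\pm:=\pi_j-s_j^\mp\xi_j$. Uniformly in $j$,
$$
(\zeta^+)^2+(\zeta^-)^2\simeq\omega_j^2\xi_j^2+\pi_j^2,\qquad s_j^+-\eta\simeq\eta-s_j^-\simeq\omega_j .
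$$
The forced equations are $\dot\zeta^\pm=s_j^\pm\zeta^\pm+h^\pm$. The one for $\zeta^+$ has exactly one solution in $L^2_\eta$. The one for $\zeta^-$ is then solved forward from $\zeta^-(0)=\zeta^+(0)-(s_j^+-s_j^-)\xi_j(0)$. Apply the identity
$$
\int_0^\infty(\dot\varphi-b\varphi)^2\dt=\int_0^\infty(\dot\varphi^2+b^2\varphi^2)\dt+b\varphi(0)^2
$$
with $\varphi=e^{-\eta t}\zeta^\pm$ and $b=s_j^\pm-\eta$, first for the upper sign and then for the lower one. This gives
$$
\sum_\pm\Big(\|\dot\zeta^\pm\|_{L^2_\eta}^2+\omega_j^2\|\zeta^\pm\|^2_{L^2_\eta}\Big)\le C\Big(\sum_\pm\|h^\pm\|^2_{L^2_\eta}+\omega_j^3\xi_j(0)^2\Big).
$$
Multiply by $\omega_j^{k-2}$ and sum. By \eqref{eq:norms}, $L_\infty$ is invertible on the span of these blocks. Hence it is Fredholm of index $-\iota$. If all $\lambda_j$ are positive, the argument also works for $\eta=0$, which proves the last claim.

\vspace{0.5em}
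\emph{Step 3. Perturbation.} The operators $M(t)-M_\infty:Z^k\to Z^{k-1}$ are bounded, and their norms tend to zero. By the Aubin-Lions lemma, $L-L_\infty$ is compact, so $L$ has index $-\iota$. As $\eta$ increases, the kernel can only grow. The annihilator of the range can only shrink, because elements with compact support in time are dense in every $Y_\eta$. Since the index is constant, both spaces are constant.
\end{proof}

\subsection{Finite-dimensional reduction}

\begin{Prop}\label{prop:chart}
Let $e^*\in\cC$ have a limit of index $\iota$. There are an integer $n\ge0$ and a bounded linear map $\ell:C([0,\infty];Z^k)\to\R^n$ with the following property. For every integer $r\ge1$, there exist $\delta>0$ and $C^r$ maps
$$
\Gamma:\sH^k\times\R^n\to\R^{n+\iota},\qquad \Sigma:\sH^k\times\R^n\to\R
$$
such that:
\begin{enumerate}[(i)]
\item The equilibria $e\in\cC$ within distance $\delta$ of $e^*$ are determined by their \emph{coordinates} $(w_0,a)$, where $a:=\ell(e-e^*)$. These coordinates satisfy $\Gamma(w_0,a)=0$.
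\item At the coordinates of such an equilibrium,
$$
\Sigma=J(e),\qquad \partial_a\Sigma=0,\qquad \partial_{w_0}\Sigma\;y=\int_{\T^d}u_0\,Dm[w_0]y\dx .
$$
\item The map $\partial_{w_0}\Gamma(w_0^*,0)$ is onto.
\end{enumerate}
\end{Prop}

It is essential for Section \ref{sec:selection} that $n$ does not depend on $r$.

\begin{proof}
\emph{Step 1. Construction.} Let $n$ be the dimension of $\ker L$. Choose $\ell$ to consist of $n$ Fourier coefficients, each evaluated at some finite time, so that $\ell$ is injective on $\ker L$. By Lemma \ref{lem:Fredholm}, there is a space $\sC\cong\R^{n+\iota}$ of elements with compact support in time that complements the range of $L$ in every $Y_\eta$, $0<\eta<\eta_0$. Then
$$
\widehat L:X_\eta\times\sC\to Y_\eta\times\R^n,\qquad \widehat L(z,\gamma):=(Lz+\gamma,\ \ell z),
$$
is invertible for these $\eta$, and the inverses agree on their common domains.

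Choose $\eps>0$ such that $\eta:=(r+1)\eps$ satisfies $\eta<\eta_0$ and $(r+3)\eta<\rho$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $\widetilde R(t,z):=\chi(\|z\|_k^2/\delta^2)R(t,z)$. This map and all its derivatives in $z$ are bounded, and its Lipschitz constant is $O(\delta)$. Consider
\begin{equation}\label{eq:fixed}
(z,\gamma)=\widehat L^{-1}\big((\widetilde R(\cdot,z),\ w_0-w_0^*),\ a\big).
\end{equation}
For small $\delta$, the right side is a $\frac12$-contraction on $X_{j\eps}\times\sC$ for $j=1,\dots,r+1$. We denote the fixed point by $(z,\Gamma)(w_0,a)$.

If $e\in\cC$ is within distance $\delta$ of $e^*$, then $e-e^*$ lies in $X_\eps$ by Lemma \ref{lem:basic}(i). By \eqref{eq:z}, the pair $(e-e^*,0)$ solves \eqref{eq:fixed} at the coordinates of $e$. This proves (i).

\vspace{0.5em}
\emph{Step 2. Regularity.} We use a scale of weights, as in center manifold theory \cite{VvG}. Let $(z^T,\Gamma^T)$ be the fixed point obtained when $\widetilde R$ is set to zero for $t>T$. The nonlinearity then factors through $C([0,T];Z^k)$ and is smooth. Hence $(z^T,\Gamma^T)$ is a smooth function of $(w_0,a)$.

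We claim that its $j$-th derivative is bounded in $X_{j\eps}\times\sC$ for $1\le j\le r+1$, uniformly in $T$ and $(w_0,a)$. Differentiate the fixed point equation $j$ times. The term $D\widetilde R\,D^jz^T$ is absorbed by the contraction property. The other terms coming from $\widetilde R$ have the form
$$
D^i\widetilde R\,[D^{j_1}z^T,\dots,D^{j_i}z^T],\qquad i\ge2,\quad j_1+\dots+j_i=j .
$$
By induction they are bounded in $L^2_{j\eps}(Z^{k-1})$: estimate one factor in $L^2$ and the others by \eqref{eq:trace}. This proves the claim.

Since $\widetilde R$ is bounded, the distance from $(z^T,\Gamma^T)$ to $(z,\Gamma)$ in $X_\eps\times\sC$ is at most $Ce^{-\eps T}$, uniformly in $(w_0,a)$. The Landau-Kolmogorov interpolation inequality along lines now shows that the derivatives of order at most $r$ converge uniformly in $X_\eta\times\sC$. Thus $(z,\Gamma)$ is $C^r$ with values in $X_\eta\times\sC$.

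\vspace{0.5em}
\emph{Step 3. The function $\Sigma$.} Given $z\in X_\eta$, put $(w,q):=e^*+z$ and $m_t:=m[w_t]$. Let $u$ be the representative of $w+q$ with zero Lebesgue mean. For $\mu\in\cP$, define
$$
S(\mu,z):=\mu(u_0)+\int_0^\infty e^{-\rho t}\Big(\cF(m_t)+m_t\big(\partial_tu-\rho u+\nu\Delta u-\tfrac12|\nabla u|^2\big)\Big)\dt .
$$
The integrand is at most quadratic in $u$, and the derivatives of $m[w]$ and $\cF(m[w])$ are globally bounded. By \eqref{eq:trace}, for $z$ in a bounded set, a derivative of order $j\le r+1$ of the integrand in unit directions is bounded by $e^{((j+2)\eta-\rho)t}(C+h(t))$, with $h$ bounded in $L^2(0,\infty)$. Since $(r+3)\eta<\rho$, the function $S$ is $C^r$ in $z$. It is affine in $\mu$, and so
$$
\Sigma(w_0,a):=S\big(m[w_0],z(w_0,a)\big)
$$
is $C^r$.

Suppose that $e^*+z$ is an equilibrium $e\in\cE(\mu)$. Adding a bounded Lipschitz function of time to $u$ does not change $S$, so we may take $u$ to be its value function. The integrand is then $e^{-\rho t}(\cF(m_t)-m_t(f(\cdot,m_t)))$, and \eqref{eq:verif} gives $S=J(e)$. The variation of $S$ with respect to $m$ vanishes by the first equation in \eqref{eq:MFG}. By the second, its variation with respect to $u$ in a direction $v$ is
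$$
\mu(v_0)+\int_0^\infty\frac{\dd}{\dd t}\big(e^{-\rho t}m_t(v_t)\big)\dt=0 .
$$
Hence $\partial_zS=0$, and (ii) follows from the chain rule.

\vspace{0.5em}
\emph{Step 4. Transversality.} Since $z(w_0^*,0)=0$ and $D\widetilde R(t,0)=0$, the vector $\partial_{w_0}\Gamma(w_0^*,0)y$ is the projection of $(0,y)$ onto $\sC$ along the range of $L$. If (iii) fails, some non-zero functional on $Y_\eta$ annihilates both this range and $\{0\}\times\sH^k$. It is given by a pair $\psi\in L^2_{-\eta}(H^{1-k}\times H^{1-k})$ of mean-zero distributions with
$$
\int_0^\infty\langle\psi,\dot z-M(t)z\rangle\dt=0\qquad\text{for all }z\in X_\eta .
$$
Write $M(t)=\Lambda+M_1(t)$, where $\Lambda(y,p):=(-\nu\Delta p,-\nu\Delta y)$ and $M_1(t):Z^k\to Z^{k-1}$ is uniformly bounded. Test with a function of time multiplied by an eigenvector of the symmetric operator $\Lambda$. This shows that the coordinates of $\psi$ lie in $H^1_{\rm loc}([0,\infty))$, that they vanish at time zero, and that
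$$
\|\dot\psi+\Lambda\psi\|_{H^{-k}}=\|M_1^*\psi\|_{H^{-k}}\le C\|\psi\|_{H^{1-k}} .
$$
Lemma \ref{lem:UC} gives $\psi=0$, a contradiction.
\end{proof}

\section{Selection by continuity}\label{sec:selection}

\subsection{A mean value inequality}

The following variant of Sard's theorem says that a front with positive slopes meets a decreasing curve in a negligible set. The curve is not assumed to be regular. The proof follows the classical induction on the dimension.

\begin{Lem}\label{lem:Sard}
Let $I$ be an interval and $\sigma:I\to\R$ non-increasing. Let $O\subset\R^n$ be open, and let $x,y:O\to\R$ be of class $C^{r(n)}$, where $r(n):=1+n(n+1)/2$. Let $\mathcal A$ be the set of points of $O$ at which
$$
y\in I,\qquad x=\sigma(y),\qquad\text{and}\qquad \dd y=P\,\dd x\quad\text{for some }P>0 .
$$
Then $y(\mathcal A)$ has Lebesgue measure zero.
\end{Lem}

\begin{proof}
The case $n=0$ is trivial. Let $n\ge1$, and assume the claim in dimension $n-1$. Points of $\mathcal A$ with $\dd x=0$ are critical points of $y$, so their image is null by Sard's theorem \cite{Sard}. Near any other point of $\mathcal A$, choose coordinates $(x,b)\in\R\times\R^{n-1}$. It suffices to treat a closed cube on which $\partial_xy>0$. In this cube, $\nabla_by=0$ on $\mathcal A$. Let $\mathcal A'\subset\mathcal A$ be the set where all derivatives of $\nabla_by$ of order at most $n-1$ vanish.

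Each point of $\mathcal A\setminus\mathcal A'$ is a regular zero of some derivative of $y$ of order at most $n-1$. These regular zeros form finitely many hypersurfaces of class $C^{r(n-1)}$. The relation $\dd y=P\,\dd x$ survives restriction to a hypersurface. So $y(\mathcal A\setminus\mathcal A')$ is null by the induction hypothesis.

Divide the cube into $O(h^{-n})$ subcubes of side $h$. On a subcube that meets $\mathcal A'$, Taylor's formula gives $|\nabla_by|\le Ch^n$. Take two points $(x,b)$ and $(x',b')$ of $\mathcal A'$ in this subcube with $y(x,b)<y(x',b')$. Since $\sigma$ is non-increasing, $x'\le x$. Therefore
$$
y(x',b')\le y(x,b')\le y(x,b)+Ch^{n+1}.
$$
Thus $y(\mathcal A')$ is covered by $O(h^{-n})$ intervals of length $Ch^{n+1}$. Let $h\downarrow0$.
\end{proof}

\begin{Prop}\label{prop:MVI}
Let $\hV$ and $e^\mu$ be as in Theorem \ref{thm:main}, and let $u^\mu$ be the value function of $e^\mu$. For $\mu^0,\mu^1\in\Ps$ and $\mu^s:=(1-s)\mu^0+s\mu^1$,
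\begin{equation}\label{eq:MVI}
\hV(\mu^1)-\hV(\mu^0)\ \ge\ \inf_{s\in[0,1]}\ (\mu^1-\mu^0)\big(u_0^{\mu^s}\big).
\end{equation}
\end{Prop}

\begin{proof}
Suppose not, and pick $\theta$ strictly between the two sides. The continuous function $Y(s):=\hV(\mu^s)-\theta s$ satisfies $Y(1)<Y(0)$. For $y\in I:=(Y(1),Y(0))$, let $\sigma(y)$ be the first $s$ with $Y(s)=y$. By the intermediate value theorem, $\sigma$ is well defined and decreasing.

All $e^{\mu^s}$ belong to $\cC$, by hypothesis or by Proposition \ref{prop:tame}. Apply Proposition \ref{prop:chart} at each of them with $r=r(n+1)$. By \eqref{eq:Lindelof}, countably many of the resulting balls cover all $e^{\mu^s}$. For each such ball, consider the functions
$$
x(s,a):=s,\qquad y(s,a):=\Sigma(-\nu\log\mu^s,a)-\theta s
$$
on an open neighborhood of $[0,1]\times\R^n$. If $e^{\mu^s}$ lies in the ball and $a$ is its second coordinate, Proposition \ref{prop:chart}(ii) gives
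$$
y(s,a)=Y(s),\qquad \dd y=P\,\dd x,\qquad P:=(\mu^1-\mu^0)\big(u_0^{\mu^s}\big)-\theta>0 .
$$
Taking $s\in\sigma(I)$, we see that every point of $I$ belongs to the set $y(\mathcal A)$ of Lemma \ref{lem:Sard} for one of the balls. So $I$ is a countable union of null sets, which is absurd.
\end{proof}

\subsection{Optimality of the selection}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly $\hV\ge V$. Fix $\mu\in\cP$ and an optimal equilibrium $(u,\bmu)\in\cE(\mu)$. Denote its running cost by $F(t):=\cF(\mu_t)+\frac12\mu_t(|\nabla u_t|^2)$.

Let $t,h>0$. By Proposition \ref{prop:MVI}, there is a measure $\mu'$ on the segment between $\mu_t$ and $\mu_{t+h}$ such that $v:=u_0^{\mu'}$ satisfies
\begin{align*}
\hV(\mu_{t+h})-\hV(\mu_t)+h^2&\ge(\mu_{t+h}-\mu_t)(v)\\
&=\int_t^{t+h}\mu_s(\nu\Delta v-\nabla u_s\cdot\nabla v)\,\dd s\\
&\ge\int_t^{t+h}\big(\cH(\mu_s,v)-F(s)\big)\,\dd s\qquad\text{(Young's inequality)}.
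\end{align*}
By Lemma \ref{lem:basic}(i), $v$ is bounded in $C^3$ independently of $h$. Hence, as $h\downarrow0$ and uniformly in $s\in[t,t+h]$,
$$
\cH(\mu_s,v)=\cH(\mu',v)+o(1)=\rho\hV(\mu')+o(1)=\rho\hV(\mu_t)+o(1),
$$
where the middle step is \eqref{eq:energy} for $e^{\mu'}$. It follows that the continuous function
$$
t\mapsto e^{-\rho t}\hV(\mu_t)+\int_0^te^{-\rho s}F(s)\,\dd s
$$
has non-negative lower right Dini derivative at every $t>0$. It is therefore non-decreasing on $[0,\infty)$. Its initial value is $\hV(\mu)$, and its limit is $V(\mu)$.
\end{proof}

\begin{Cor}\label{cor:robust}
Let $\cF$ be any potential satisfying Assumption \ref{asm}, and let $O$ be a neighborhood of zero in $C^\infty(\T^d)$. Let $\hV:\cP\times O\to\R$ be continuous. Suppose that each $\hV(\mu,g)$ is the planner's cost of an equilibrium starting from $\mu$ in the game with potential $\mu'\mapsto\cF(\mu')+\mu'(g)$. Then $\hV(\cdot,0)=V$.
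\end{Cor}

\begin{proof}
By Proposition \ref{prop:tame} and Theorem \ref{thm:main}, there are $g_j\to0$ for which $\hV(\cdot,g_j)$ is the planner's value in the perturbed game. This value differs from $V$ by at most $\|g_j\|_\infty/\rho$.
\end{proof}

\subsection{The master equation}

\begin{Lem}\label{lem:Cauchy}
Two equilibria with $\mu_0=\mu_0'$ and $\nabla u_0=\nabla u_0'$ coincide.
\end{Lem}

\begin{proof}
The differences $v:=u-u'$ and $h:=\mu-\mu'$ solve
\begin{align*}
\dot v+\nu\Delta v&=\rho v+\tfrac12\nabla(u+u')\cdot\nabla v-f(\cdot,\mu_t)+f(\cdot,\mu_t'),\\
\dot h-\nu\Delta h&=\nabla\cdot(h\nabla u+\mu'\nabla v).
\end{align*}
Regard $v$ modulo constants. By Lemma \ref{lem:basic}(i),
$$
\|\dot v+\nu\Delta v\|_{k-1}+\|\dot h-\nu\Delta h\|_{H^{-k-1}}\le C\big(\|v\|_k+\|h\|_{H^{-k}}\big).
$$
Apply Lemma \ref{lem:UC} to the coordinates of $(v,h)$ in the normalized Fourier basis of $\sH^{k-1}\times H^{-k-1}$. It gives $h=0$. The flow determines the value function, so $u=u'$.
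\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:master}]
Clearly (ii) implies (i). Assume (iii), and let $U(\cdot,\mu)$ be the initial value function of the optimal equilibrium in $\cE(\mu)$. By Lemma \ref{lem:basic}(ii) and (iv), the optimal equilibria form a compact set, so $U$ is continuous. Since time shifts preserve optimality, (ii) holds.

Now let $U$ be a continuous selection, with associated equilibria $e^\mu$. By Lemma \ref{lem:basic}(i) and interpolation, $\mu\mapsto U(\cdot,\mu)$ is continuous with values in $C^2$. By \eqref{eq:energy}, $J(e^\mu)=\rho^{-1}\cH(\mu,U(\cdot,\mu))$ is continuous in $\mu$. Theorem \ref{thm:main} shows that every $e^\mu$ is optimal. Apply \eqref{eq:MVI} to short subsegments, in both directions, and sum. This yields
$$
V(\mu^1)-V(\mu^0)=\int_0^1(\mu^1-\mu^0)\big(U(\cdot,\mu^s)\big)\,\dd s
$$
for $\mu^0,\mu^1\in\Ps$, and by density for all $\mu^0,\mu^1\in\cP$. Thus $U$ is a linear derivative of $V$.

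Let $(u,\bmu)\in\cE(\mu)$ be any optimal equilibrium, and let $\mu'\in\cP$. Use the feedback $-\nabla u$ from the initial distribution $\mu+\eps(\mu'-\mu)$. The resulting flow is affine in $\eps$. Expanding $\cF$ and using \eqref{eq:verif}, we obtain
$$
V(\mu+\eps(\mu'-\mu))\le V(\mu)+\eps(\mu'-\mu)(u_0)+O(\eps^2).
$$
Choosing $\mu'=\delta_x$ shows that $u_0-U(\cdot,\mu)$ is everywhere at least its $\mu$-average. It is therefore constant if $\mu$ has full support. Applied to the time shifts of $(u,\bmu)$, this gives $\nabla u_t=\nabla U(\cdot,\mu_t)$ for $t>0$, and by continuity for $t=0$. By Lemma \ref{lem:Cauchy}, $(u,\bmu)=e^\mu$. This proves (iii) and the uniqueness of $U$.
\end{proof}

\section{Typical long-time behavior}\label{sec:typical}

\begin{proof}[Proof of Theorem \ref{thm:typical}]
We identify $\Ps$ with $C^\infty(\T^d)/\R$ through $w_0=-\nu\log m_0$. By Proposition \ref{prop:tame}, all equilibria starting in $\Ps$ belong to $\cC$.

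\vspace{0.5em}
\emph{Step 1. One chart.} Fix $e^*\in\cC$ and apply Proposition \ref{prop:chart} with $r=1$. By part (iii), there are a span $E$ of finitely many Fourier modes and an open neighborhood $O$ of $(w_0^*,0)$ on which $\partial_{w_0}\Gamma|_E$ is onto. Let $O'\subset O$ be a closed ball around $(w_0^*,0)$. Let $\cN(e^*)$ be an open ball in $\cC$ around $e^*$, of radius at most $\delta$, whose elements have coordinates in $O'$. Define
$$
\cB(e^*):=\big\{w_0:\ \text{for some }a,\ \ (w_0,a)\in O',\ \ \Gamma(w_0,a)=0,\ \text{ and }\partial_a\Gamma(w_0,a)\text{ is not onto}\big\}.
$$
This set is closed, because $a$ ranges over a compact set.

For any $w_0$, the zeros of $\Gamma$ in $((w_0+E)\times\R^n)\cap O$ form a $C^1$ manifold of dimension $\dim E-\iota$. The points of $\cB(e^*)\cap(w_0+E)$ are critical values of its projection onto $w_0+E$. By Sard's theorem, they form a null subset of $w_0+E$. Hence $\cB(e^*)$ meets $\Ps$ in a nowhere dense set. By Fubini's theorem, this set is null for every law in the statement.

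Suppose that $e\in\cN(e^*)$ starts outside $\cB(e^*)$. Then $\partial_a\Gamma:\R^n\to\R^{n+\iota}$ is onto at its coordinates. This forces $\iota=0$, and $a$ is an isolated zero of $\Gamma(w_0,\cdot)$. So $\cN(e^*)$ contains at most countably many equilibria starting from a given point outside $\cB(e^*)$, and it contains none if $\iota>0$.

\vspace{0.5em}
\emph{Step 2. Covering.} Split $\cC$ into the equilibria whose limit has index zero and those whose limit has positive index. By \eqref{eq:Lindelof}, each part is covered by countably many balls $\cN(e^*)$ with centers in that part. Let $\cB$ be the union of the corresponding sets $\cB(e^*)\cap\Ps$. Both claims follow from Step 1.
\end{proof}

\section{Application to the Kuramoto MFG}\label{sec:Kuramoto}

Let $d=1$, let $\U$ be the uniform distribution, and write $\hat\mu_n:=\mu(e^{inx})$. The Kuramoto MFG of \cite{CCS} has the analytic potential
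$$
\cF_\kappa(\mu)=\kappa\iint\sin^2\Big(\frac{x-y}2\Big)\mu(\dd x)\mu(\dd y)=\frac\kappa2\big(1-|\hat\mu_1|^2\big).
$$
Set $\kappa_c:=2\nu(\rho+\nu)$. At $\U$, the operator $B$ has the eigenvalue $(\kappa_c-\kappa)/(2\nu)$ on the first Fourier modes, and the eigenvalue $\rho+\nu n^2$ on the modes with $n\ge2$. For $\kappa<\kappa_c$, all equilibria converge to $\U$ by \cite{H}. For $\kappa>\kappa_c$, non-uniform stationary equilibria exist \cite{CCS}, and Munoz \cite{M} has shown that they are rotations of one another.

\begin{Cor}
Consider the Kuramoto MFG.
\begin{enumerate}[(i)]
\item If $\kappa>\kappa_c$, then from every initial density in $\Ps$ outside a meager set, every equilibrium converges to a non-uniform stationary equilibrium.
\item For every $\kappa$, the master equation has at most one continuous solution. If $\kappa>2(\nu+\rho/2)^2$, there is no continuous selection, and hence no continuous solution.
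\end{enumerate}
\end{Cor}

\begin{proof}
For $\kappa>\kappa_c$ the index of $\U$ is two, so (i) follows from Theorem \ref{thm:typical}. The first claim in (ii) is part of Corollary \ref{cor:master}.

Suppose that a continuous selection exists. The optimal equilibrium starting from $\U$ is then unique, hence invariant under rotations. Thus $V(\U)=\kappa/(2\rho)$. Let $\beta\in C_c^\infty(0,\infty)$ and $b:=e^{\rho t/2}\beta$. Starting from $\U$, use the control $\alpha=-2\eps(\dot b+\nu b)\sin x$. The density stays within $O(\eps)$ of $\U$, and $\hat\mu_1(t)=\eps b(t)+O(\eps^2)$, uniformly in $t$. The planner's cost is
$$
\frac\kappa{2\rho}+\eps^2\int_0^\infty e^{-\rho t}\Big((\dot b+\nu b)^2-\frac\kappa2b^2\Big)\dt+O(\eps^3).
$$
The integral equals $\int_0^\infty\big(\dot\beta^2+((\nu+\rho/2)^2-\kappa/2)\beta^2\big)\dt$. It must be non-negative for all $\beta$, which forces $\kappa\le2(\nu+\rho/2)^2$.
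\end{proof}

We end with the example announced in the introduction. It is obtained by prescribing the planner's value and solving for the potential.

\begin{Prop}\label{prop:example}
Let $\gamma>2(\rho+\nu)$ and $\kappa:=\gamma(\rho+2\nu)-\gamma^2/2$. Consider the analytic potential
$$
\cF(\mu):=-\frac\kappa2|\hat\mu_1|^2-\frac{\gamma^2}4\,\mathrm{Re}\big(\hat\mu_2\,\hat\mu_{-1}^{\,2}\big).
$$
Then $V(\mu)=-\frac\gamma2|\hat\mu_1|^2$, and the conditions of Corollary \ref{cor:master} hold. Nevertheless, every $\mu\in\Ps$ sufficiently close to $\U$ in $H^k$ is the starting point of an equilibrium that converges to $\U$ and depends smoothly on $\mu$. This equilibrium is not optimal if $\hat\mu_1\ne0$.
\end{Prop}

\begin{proof}
Let $V_\gamma(\mu):=-\frac\gamma2|\hat\mu_1|^2$, with linear derivative $v(x,\mu):=-\gamma\int\cos(x-y)\mu(\dd y)$. A direct computation gives $\rho V_\gamma(\mu)=\cH(\mu,v(\cdot,\mu))$. By the chain rule, every admissible pair satisfies
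$$
J(\bmu,\alpha)=V_\gamma(\mu_0)+\frac12\int_0^\infty e^{-\rho t}\mu_t\big(|\alpha_t+\partial_xv(\cdot,\mu_t)|^2\big)\dt .
$$
Hence $V=V_\gamma$, and the unique optimal flow solves the classical noisy Kuramoto equation with coupling $\gamma$. Along it,
$$
\frac{\dd}{\dd t}\hat\mu_1=\Big(\frac\gamma2-\nu\Big)\hat\mu_1-\frac\gamma2\,\hat\mu_2\,\hat\mu_{-1}.
$$
In particular, perturbations of $\U$ grow at the rate $\gamma/2-\nu>\rho$. If $\hat\mu_1$ is initially non-zero, it never vanishes, and $|\hat\mu_1|$ increases whenever $|\hat\mu_2|<1-2\nu/\gamma$. The optimal flow then does not converge to $\U$.

On the other hand, $\U$ is stationary, the cubic term of $\cF$ does not contribute to $B$, and
$$
\kappa_c-\kappa=\tfrac12(\gamma-2\nu)(\gamma-2\nu-2\rho)>0 .
$$
So $B$ is positive definite, and $L:X_0\to Y_0$ is invertible by Lemma \ref{lem:Fredholm}. By \eqref{eq:trace}, the remainder $R$ defines a smooth map from $X_0$ to $L^2(Z^{k-1})$. The implicit function theorem gives a solution of \eqref{eq:wq} in $X_0$ for every small $w_0$. It depends smoothly on $w_0$ and tends to zero as $t\uparrow\infty$. After adding a bounded function of time to $w+q$, the pair $(w+q,m[w])$ solves \eqref{eq:MFG}.
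\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

\emph{Proof of (i) and (ii).} Let $\bmu$ be any continuous flow, and let $u$ be the value function of a player who faces it. The control representation bounds $\rho|u|$ by $\sup|f|$ and $\rho|\nabla u|$ by $\sup|\nabla f|$. Thus $u$ solves a backward heat equation with bounded source. Since $f(\cdot,\mu)$ is bounded in every $C^j$, repeated use of Duhamel's formula on $[t,t+1]$ bounds $u_t$ in every $C^j$. The equation then bounds $\partial_tu_t$.

The Fokker-Planck equation is therefore linear, with coefficients bounded in every $C^j$. The bounds on $w$ follow from the two-sided Gaussian bounds on its fundamental solution and from parabolic regularity. The flows are equicontinuous in time, so (ii) follows from the Arzel\`a-Ascoli theorem and dominated convergence.

\vspace{0.5em}
\emph{Proof of (iii).} Integrating the derivative of $e^{-\rho t}\mu_t'(u_t)$ gives \eqref{eq:verif}. This uses only the first equation in \eqref{eq:MFG}. Next, let $h(t):=\cH(\mu_t,u_t)$. For $t>0$,
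\begin{align*}
\dot h&=\int_{\T^d}\big(f+\nu\Delta u-\tfrac12|\nabla u|^2\big)\dot m\dx+\int_{\T^d}(\nu\Delta\dot u-\nabla u\cdot\nabla\dot u)\,m\dx\\
&=\int_{\T^d}(\rho u-\dot u)\,\dot m\dx+\int_{\T^d}\dot u\,\dot m\dx\\
&=\rho\,\mu_t(\nu\Delta u-|\nabla u|^2)=\rho\Big(h-\cF(\mu_t)-\tfrac12\mu_t(|\nabla u|^2)\Big).
\end{align*}
Since $h$ is bounded and continuous on $[0,\infty)$, this yields \eqref{eq:energy}.

\vspace{0.5em}
\emph{Proof of (iv).} We recall the usual argument \cite{LL,BC}. In the variables $(\mu,\alpha\mu)$, the constraint is linear and the kinetic energy is convex and lower semicontinuous. Flows of bounded cost are equicontinuous on bounded time intervals, and $\cF$ is continuous. So a minimizer $(\bmu,\alpha)$ exists. Comparison with convex combinations shows that it also minimizes the left side of \eqref{eq:verif} among pairs starting from $\mu_0$. Hence $\alpha=-\nabla u$ almost everywhere with respect to $\mu_t(\dd x)\dd t$, where $u$ is the value function against $\bmu$. Thus $(u,\bmu)$ is an optimal equilibrium.

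Time shifts are optimal because admissible pairs can be concatenated. The function $V$ is lower semicontinuous by (ii). It is upper semicontinuous because the cost of the fixed smooth feedback $-\nabla u$ is continuous in the initial distribution. \qed

\section{Proof of Proposition \ref{prop:tame}}\label{app:tame}

The limit points of an equilibrium form a connected set, which consists of stationary equilibria by \cite[Theorem 1.1]{H}. This settles the totally disconnected case. For analytic $\cF$, we combine \eqref{eq:Lyap} with the arguments of Simon \cite{Sim} and of Haraux and Jendoubi \cite{HJ}. Fix an equilibrium and a limit point $\bar w$ of $w_t$ in $C^\infty(\T^d)/\R$. Then $G(\bar w)=0$.

\vspace{0.5em}
\emph{Step 1. Gradient inequality.} We claim that, for some $\vartheta\in[\frac12,1)$,
\begin{equation}\label{eq:LS}
|\Psi(w)-\Psi(\bar w)|^\vartheta\le C\|G(w)\|_{-1}\qquad\text{for $w$ near $\bar w$ in $\sH^k$.}
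\end{equation}
Let $\Pi$ be the orthogonal projection onto $\ker B$, and set $\widetilde G(w):=G(w)+\Pi(w-\bar w)$. The operator $B+\Pi:\sH^s\to\sH^{s-2}$ is invertible for every $s$. Hence $\widetilde G:\sH^k\to\sH^{k-2}$ has an analytic local inverse. Near $\bar w$, the derivative $D\widetilde G$ is also close to $B+\Pi$ as an operator from $\sH^1$ to $\sH^{-1}$. Therefore $w':=\widetilde G^{-1}(\Pi(w-\bar w))$ satisfies
$$
\|w-w'\|_1\le C\|\widetilde G(w)-\widetilde G(w')\|_{-1}=C\|G(w)\|_{-1}.
$$
It follows that $\|G\|_{-1}\le C\|G(w)\|_{-1}$ on the segment from $w$ to $w'$. By \eqref{eq:DPsi}, $|\Psi(w)-\Psi(w')|\le C\|G(w)\|_{-1}^2$. \L ojasiewicz's inequality for the analytic function $\Psi\circ\widetilde G^{-1}$ on the finite-dimensional space $\ker B$ gives $|\Psi(w')-\Psi(\bar w)|^\vartheta\le C\|G(w')\|_{-1}$. These estimates prove \eqref{eq:LS}.

\vspace{0.5em}
\emph{Step 2. Convergence.} Let $t\ge1$. By Lemma \ref{lem:basic}(i) and \eqref{eq:wq}, we have $\cQ\simeq\|q\|_1^2$ and $\|DG(w)\dot w\|_{-3}\le C\|\dot w\|_{-1}\le C\|q\|_1$. For the standard inner product of $\sH^{-1}$,
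$$
\frac{\dd}{\dd t}\langle q,G\rangle_{-1}=\|G\|_{-1}^2+\big\langle\rho q+\tfrac12|\nabla q|^2,G\big\rangle_{-1}+\langle q,DG(w)\dot w\rangle_{-1}\ge\tfrac12\|G\|_{-1}^2-C\|q\|_1^2 .
$$
Set $D:=\|q\|_1+\|G\|_{-1}$ and $E:=\cL-\eps\langle q,G\rangle_{-1}-\Psi(\bar w)$. For small $\eps>0$, \eqref{eq:Lyap} gives $\dot E\le-cD^2$. The function $\cQ$ is integrable and Lipschitz on $[1,\infty)$, so it tends to zero. Since $\bar w$ is a limit point, $E$ decreases to zero.

If $E$ reaches zero, then $D$ vanishes from that time on and $w$ is eventually constant. Otherwise, \eqref{eq:LS} gives $E^\vartheta\le CD$ while $w_t$ is near $\bar w$, and thus
$$
-\frac{\dd}{\dd t}E^{1-\vartheta}\ge cD\ge c\|\dot w\|_{-1}.
$$
On the closure of the trajectory, which is compact in $\sH^k$, the topologies of $\sH^{-1}$ and $\sH^k$ agree. Start at a late time at which $w_t$ is very close to $\bar w$ and $E$ is very small. The last inequality shows that $w$ never leaves the neighborhood in \eqref{eq:LS} and has finite length in $\sH^{-1}$. Hence $w_t\to\bar w$.

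\vspace{0.5em}
\emph{Step 3. Genericity.} Now let $\cF$ be arbitrary. The stationary equilibria of $\cF(\mu)+\mu(g)$ correspond to the solutions of $G(w)=g$. The map $G:\sH^k\to\sH^{k-2}$ is a smooth compact perturbation of $-\nu\Delta$, so it is Fredholm of index zero. It is also proper. Indeed, if $g$ is bounded in $H^{k-2}\subset C^1$, then the control representation bounds $\nabla w$, and elliptic regularity bounds $w$ in $\sH^k$. By the Sard-Smale theorem \cite{Sm}, the regular values of $G$ form an open dense set, and each has finitely many preimages. For smooth $g$, being a regular value does not depend on $k$. Since $k$ can be taken arbitrarily large, the claim follows. \qed

\section{Proof of Lemma \ref{lem:UC}}\label{app:UC}

The argument is that of Lions and Malgrange \cite{LM}, which was used for MFG systems in \cite{CS}. Let $\tau:=1/(8C_0)$ and $\phi(t):=\lambda(t-\tau)^2/2$ with $\lambda>0$. For $\xi\in H^1_0(0,\tau)$ and $\sigma\in\R$, put $\zeta:=e^\phi\xi$. Integration by parts gives
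$$
\int_0^\tau e^{2\phi}(\dot\xi-\sigma\xi)^2\dt=\int_0^\tau\Big(\dot\zeta^2+\big((\sigma+\dot\phi)^2+\lambda\big)\zeta^2\Big)\dt .
$$
For large $\lambda$, uniformly in $\sigma$,
$$
1+|\sigma|\le1+|\sigma+\dot\phi|+\lambda\tau\le2\tau\big((\sigma+\dot\phi)^2+\lambda\big).
$$
Let $\chi$ be smooth, with $\chi=1$ on $[0,\tau/2]$ and $\chi(\tau)=0$. Take $\xi=\chi\psi_j$ and $\sigma=\sigma_j$, and sum over $j$:
$$
\int_0^\tau e^{2\phi}\chi^2N\dt\le4\tau\int_0^\tau e^{2\phi}(C_0\chi^2+\dot\chi^2)N\dt .
$$
Since $4\tau C_0=\frac12$ and $\phi$ decreases on $[0,\tau]$, we obtain
$$
\int_0^{\tau/4}N\dt\le Ce^{2\phi(\tau/2)-2\phi(\tau/4)}\int_{\tau/2}^\tau N\dt .
$$
The right side tends to zero as $\lambda\uparrow\infty$. So all $\psi_j$ vanish on $[0,\tau/4]$, and we conclude by iteration. \qed

\end{document}
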